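\documentclass[a4paper,english]{lipics-v2019}
\usepackage{amsmath,amssymb}
\nolinenumbers

\def\prob{\mathrm{Pr}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\tv{d_{\mathrm{TV}}}
\def\eps{\varepsilon}
\def\on{\mathrm{on}}
\def\off{\mathrm{off}}

\title{Noise Thresholds for Cleaning and Querying Probabilistic Unclean Databases}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
A Probabilistic Unclean Database (PUD) describes a dirty database as the output of a noisy channel applied to a random clean one. Cleaning and query answering in PUDs are intractable in the worst case, however small the noise. We study these problems when the model is arbitrary but the dirty database is drawn from it. We consider quantifier-free integrity constraints with arbitrary weights. Tuples are corrupted independently with probability at most $p$, each tuple can conflict with at most $\Delta$ others, and each has at most $q$ candidate values.

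For fixed $q$, we determine up to a constant factor the noise rate at which query answering with additive error becomes intractable, assuming $\mathrm{NP}\neq\mathrm{RP}$. It is $\Theta(1/\Delta^2)$ in general, and $\Theta(1/\Delta)$ for hard binary constraints such as functional dependencies. Below these rates, and for fixed $\Delta$ and $q$, the posterior can be approximately sampled in polynomial time, so every polynomial-time query can be answered. Above them, hardness holds for key constraints (soft and hard, respectively) and a single-atom query. Exact cleaning has the same threshold $\Theta(1/\Delta)$ when the constraints are hard and binary and the noise inserts tuples. In general it is tractable for $p\le(4eq\Delta)^{-3}$, and some dependence on $q$ is unavoidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Systems such as HoloClean~\cite{holoclean} treat the repair of a database as statistical inference. De Sa, Ilyas, Kimelfeld, R\'e and Rekatsinas~\cite{pud} gave this view a formal basis. In their \emph{Probabilistic Unclean Databases} (PUDs), an \emph{intention} model generates a clean database $I$, and a \emph{realization} model corrupts it into the observed database $J$. \emph{Cleaning} asks for the most likely $I$ given $J$. \emph{Probabilistic query answering} asks for the probability, given $J$, that a tuple is an answer over $I$.

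The known complexity results are largely negative. Cleaning generalizes minimum repairs~\cite{pud}, which are hard to compute for sets of functional dependencies as simple as $\{A\to B,B\to C\}$~\cite{lkr}. Exact algorithms are known for constraints of special forms, such as a single key~\cite{pud}, or a single functional dependency and matching constraints~\cite{soft}. Hardness also appears in related models with uncertain cells~\cite{cells} and graph data~\cite{graphs}. All of these results let an adversary choose $J$. A PUD, however, says how $J$ arises.

\subparagraph*{Goals}
De Sa et al.\ ask for the complexity of cleaning in more general configurations, and for that of approximate query answering. We address both questions for the databases that a PUD generates. The adversary chooses the constraints, the weights and the channel, and $J$ is then drawn at random. De Sa et al.\ introduced a \emph{low-noise condition} in order to analyze learning. We show that this condition also governs the complexity of inference, and we find how low the noise must be.

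\subparagraph*{Thresholds}
We allow every finite set of quantifier-free constraints, hard or soft. This covers functional dependencies, their conditional variants, and denial constraints. Let $p$ bound the probability that a tuple is corrupted, $\Delta$ the number of tuples with which a tuple can conflict, and $q$ the number of candidate values of a tuple. Table~\ref{tab:results} lists our results.

\begin{table}[h]
\caption{\label{tab:results}Noise rates at which the problems are tractable or hard on generated data, for fixed $\Delta$ and $q$. Here $c$ and $C$ are absolute constants. Queries are answered with additive error, cleaning is exact, and hardness assumes $\mathrm{NP}\ne\mathrm{RP}$.}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}\hline
Constraints and noise & Querying is tractable & Cleaning is tractable & Both are hard\\\hline
Hard binary, insertions & $p\le c/\Delta$ & $p\le c/\Delta$ & $p\ge C/\Delta$\\
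Hard binary, updates & $p\le c/(q^2\Delta)$ & $p\le c/(q\Delta)^3$ & $p\ge C/\Delta$\\
All models & $p\le c/\Delta^2$ & $p\le c/(q\Delta)^3$ & $p\ge C/\Delta^2$\\\hline
\end{tabular}
\end{table}

The conditions for tractability involve neither the weights nor the query. They apply even when it is NP-hard to sample from the intention model, or to find any database in its support. The lower bounds show that the dependence on $\Delta$ is optimal for query answering, and for cleaning in the first row. In particular, allowing keys to be soft moves the threshold from order $1/\Delta$ to order $1/\Delta^2$. We also exhibit a class of models in which every polynomial-time query can be answered, although finding the most likely intention is hard.

\subparagraph*{Techniques and earlier work}
Our starting point is that a sample from the posterior has the same joint distribution with $J$ as the true intention. This is known in statistical physics as the Nishimori identity~\cite{zk}. Hence two posterior samples disagree only on small clusters, which can be exchanged between them as in disagreement percolation~\cite{vdb}. We turn this into an algorithm through a linear program. The idea of simulating a coupling by a linear program is due to Moitra~\cite{moitra}, and Wang and Yin~\cite{wy} constrain the mass at which the coupling is truncated. Those works assume local-lemma conditions, under which each constraint is rarely violated. Here the constraints are unrestricted, and the bound on the truncated mass comes from the channel.

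The closest positive results concern parity constraints. Counting connected sets that contain many errors gives noise thresholds for sparse codes~\cite{kp,gottesman}, and the scale $1/\Delta^2$ appears as the statistical threshold of cycle codes~\cite{dz}. A recent paper finds a minimum-weight correction for every sparse code in expected linear time at low noise~\cite{idls}. In that setting all codewords are equally likely, whereas an intention may be nonlinear and may prefer a distant explanation by an arbitrary factor. In structured prediction, Globerson et al.~\cite{globerson} bound the Hamming error of efficient recovery on grids and related graphs. We compute the posterior itself, on any conflict graph of bounded degree.

Posterior sampling for general priors is known to be hard under cryptographic assumptions~\cite{gupta}. Our lower bounds assume only $\mathrm{NP}\ne\mathrm{RP}$ and hold at constant degree. The difficulty is that the reduction must generate $J$ without knowing $I$, although the two agree almost everywhere. We use ideas from leakage-resilient circuits: secret sharing~\cite{isw}, recursive protection against random probes~\cite{ajtai,ais}, randomized branching programs~\cite{barrington,kilian}, and the simulation of noise by probes~\cite{ddf}. To reach $1/\Delta^2$ we hide bits in alternating paths. The analysis is a second-moment calculation of the kind used for hidden paths~\cite{trail}.

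\subparagraph*{Organization}
Section~\ref{sec:prelim} recalls PUDs. Section~\ref{sec:problems} defines our parameters and problems. Sections~\ref{sec:upper} and~\ref{sec:lower} state the algorithmic results and the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We use the parfactor PUDs of~\cite{pud}, in a notation that covers both of their realization models.

\subparagraph*{Databases and constraints}
Fix a schema and a set $[n]=\{1,\dots,n\}$ of tuple identifiers. A database $I$ assigns to each identifier $i$ a \emph{value} $I[i]$, which is a tuple or the symbol $\bot$ for absence. A \emph{quantifier-free constraint} $\varphi$ has the form $\forall x_1,\dots,x_m[\gamma(x_1,\dots,x_m)]$, where the $x_j$ range over tuples and $\gamma$ has no quantifiers. It is \emph{binary} if $m\le2$. A \emph{violation} is a sequence of $m$ identifiers whose tuples are present and falsify $\gamma$. We write $V(\varphi,I)$ for the set of violations. The schema and a finite set $\Phi$ of such constraints are regarded as fixed.

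\subparagraph*{Intentions}
A \emph{parfactor database} $\D=(\K,\Phi,w)$ is the distribution
\[
\D(I)\;\propto\;\prod_{i\in[n]}\K[i](I[i])\times\prod_{\varphi\in\Phi}\big(e^{-w(\varphi)}\big)^{|V(\varphi,I)|}.
\]
The weights $\K[i](t)$ are nonnegative and need not be normalized. A constraint is \emph{soft} if $0<w(\varphi)<\infty$. We also allow \emph{hard} constraints, for which $e^{-w(\varphi)}=0$ (with $0^0=1$), provided that some database has positive weight.

\subparagraph*{Realizations}
Given $I$, the values $J[i]$ are drawn independently, and $\kappa_i(t,t')$ denotes the probability that $t$ is turned into $t'$. In a \emph{subset} model, tuples are never changed, and $\bot$ may be turned into a tuple. In an \emph{update} model, $\bot$ is never changed, and a tuple may be turned into another tuple. A \emph{model} is a pair $\M=(\D,\kappa)$ of either kind. A PUD is a model together with an observation $J$. Its \emph{posterior} $\pi_J$ is the distribution of $I$ given $J$. A \emph{most likely intention} (MLI) is a maximizer of $\pi_J$. The \emph{confidence} of an answer $\mathbf a$ to a query $Q$ is $\prob_{I\sim\pi_J}(\mathbf a\in Q(I))$.

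\subparagraph*{Graphs and distances}
For a set $U$ of vertices, $\partial U$ is the set of its neighbors outside $U$. In a graph of maximum degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{u-1}$ connected sets of size $u$~\cite{bckl}. We write $\tv$ for total variation distance.

\section{Computational Problems on Generated Data}\label{sec:problems}

Given $J$, let $f_i(t)=\K[i](t)\,\kappa_i(t,J[i])$. The set $C_i$ of \emph{candidates} of $i$ consists of $J[i]$ and all $t$ with $f_i(t)>0$. The \emph{conflict graph} $G_J$ joins two identifiers if, for some choice of candidates, they occur in a common violation.

\begin{definition}
Let $0<p\le1$ and $\Delta,q\ge2$. A model is a \emph{$(p,\Delta,q)$-model} if the following hold for every $I$ with $\D(I)>0$.
\begin{enumerate}
\item $\prob(J[i]\ne I[i]\mid I)\le p$ for every $i$.
\item The union $G^I$ of the graphs $G_J$, over all realizations $J$ of $I$, has maximum degree at most $\Delta$.
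\item In every realization of $I$, every identifier has at most $q$ candidates.
\end{enumerate}
A model is \emph{strict} if all of its constraints are hard and binary.
\end{definition}

The first item is the low-noise condition of~\cite{pud}. In a subset model we can always take $q=2$.

\begin{example}
Consider a staff table with the hard dependencies $\mathsf{employee}\to\mathsf{office}$ and $\mathsf{office}\to\mathsf{building}$. Each identifier has one possible tuple, with an arbitrary prior weight. An extraction process reports every true tuple, and reports each false one with probability at most $p$. This is a strict subset model, where $\Delta$ bounds the number of possible tuples that contradict a given one. Over arbitrary observations, cleaning for these two dependencies is NP-hard~\cite{lkr,pud}.\qed
\end{example}

We assume that the candidates and the rational numbers $f_i(t)$ can be listed in polynomial time. The numbers $e^{-w(\varphi)}$ are rational and are part of the input.

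\begin{definition}[Tractability on generated data]
Consider a randomized algorithm that receives a model $\M$ from some class, an observation $J$ drawn from $\M$, and $\eps\in(0,1)$. It must run in time polynomial in the size of its input and in $1/\eps$. For \emph{every} $\M$ in the class, it must succeed with probability at least $1-\eps$ over $J$ and its own coins.
\begin{itemize}
\item \emph{Cleaning is tractable} if such an algorithm returns an MLI.
\item \emph{Answering $Q$ is tractable} if such an algorithm, given also a tuple $\mathbf a$, returns the confidence of $\mathbf a$ within additive error $\eps$.
\end{itemize}
\end{definition}

\section{Cleaning and Querying at Low Noise}\label{sec:upper}

\subsection{Probabilistic Query Answering}

We answer queries by sampling from the posterior.

\begin{theorem}\label{thm:sample}
Let $\M$ be a $(p,\Delta,q)$-model and let $\rho=4e^2\Delta^2p$. If $\M$ is strict, we may instead let $\rho=4e^2q^2\Delta p$. Suppose that $\rho<1$. There is an algorithm that, given $\M$, $p$, $\Delta$, $q$, $J$ and $\eps$, samples from a distribution $\hat\pi_J$ with
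\[\E_J\,\tv(\hat\pi_J,\pi_J)\le\eps .\]
Its running time is polynomial in the input size, $1/\eps$ and $(q\Delta)^h$, where $h=\lceil\log(4nq/\eps)/\log(1/\rho)\rceil$.
\end{theorem}

\begin{corollary}\label{cor:pqa}
Let $Q$ be a query with polynomial data complexity, and let $\rho$ be as in Theorem~\ref{thm:sample}. Answering $Q$ is tractable for all fixed $p$, $\Delta$ and $q$ with $\rho<1$. It remains tractable when $\Delta$ and $q$ grow polynomially with the input, as long as $\rho\le(q\Delta)^{-\eta}$ for a fixed $\eta>0$.
\end{corollary}

For instance, $p\le1/(30\Delta^2)$ suffices for every fixed $\Delta$ and $q$. The algorithm estimates the marginal of one identifier by a linear program over events in its neighborhood. Among all locally consistent assignments of probabilities, the program picks one that gives the least mass to large clusters of errors. We show that any two assignments with little such mass have nearly the same marginal. On average over $J$, the true posterior is one of them.

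\subsection{Exact Cleaning}

A posterior sample is in general not an MLI, but it can be turned into one. We release its identifiers one at a time. With high probability, optimality can be restored after each release by changing a connected set of logarithmic size.

\begin{theorem}\label{thm:clean}
Fix $\Delta$ and $q$. Cleaning is tractable for each of the following classes:
\begin{enumerate}
\item the $(p,\Delta,q)$-models with $p\le(4eq\Delta)^{-3}$;
\item the strict subset $(p,\Delta,2)$-models with $p\le(4e)^{-3}/\Delta$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Let $Q_0$ be the Boolean query that asks whether some tuple has the value $1$ in the attribute $\mathsf{tag}$. All results in this section hold already for $\eps=1/4$.

\subsection{Hard and Soft Keys}

The first lower bound matches our results on strict models.

\begin{theorem}\label{thm:hard}
There are a constant $C$ and a schema with $32$ hard keys such that the following holds for all $\Delta$ and $p$ with $C/\Delta\le p\le1$. Unless $\mathrm{NP}=\mathrm{RP}$, neither cleaning nor answering $Q_0$ is tractable for the subset $(p,\Delta,2)$-models with these keys. The same is true of the update models.
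\end{theorem}

Soft keys can express more. Together with tuple weights, they can favor databases in which a group of bits has a prescribed sum. A single error in the group then casts doubt on many of its members. This costs a second factor of $\Delta$.

\begin{theorem}\label{thm:soft}
There is a constant $C$ such that the following holds for all $\Delta$ and $p$ with $C/\Delta^2\le p\le1$. There is a schema with soft keys, depending only on $\Delta$, such that, unless $\mathrm{NP}=\mathrm{RP}$, neither cleaning nor answering $Q_0$ is tractable for the update $(p,\Delta,2)$-models with these keys.
\end{theorem}

In both theorems $\Delta$ and $p$ are constants, while the weights grow with the instance.

\subsection{Cleaning Can Be Harder Than Querying}

The general noise bound of Theorem~\ref{thm:sample} does not depend on $q$. No such bound exists for cleaning.

\begin{proposition}\label{prop:q}
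For every $p\in(0,1]$ there is a $q$ such that, unless $\mathrm{NP}=\mathrm{RP}$, cleaning is not tractable for the strict update $(p,4,q)$-models with a certain fixed constraint.
\end{proposition}

For $p\le1/480$, Corollary~\ref{cor:pqa} applies to these very models. Their MLI is hard to find, but it typically has negligible posterior probability.

\section{Concluding Remarks}\label{sec:conclusion}

When a dirty database comes from its model, low noise makes inference tractable for all quantifier-free constraints and all weights. For query answering, the noise that can be tolerated is of order $1/\Delta$ under hard binary constraints and of order $1/\Delta^2$ in general.

Several questions remain. Our constants are far apart, and for exact cleaning we have matching exponents only in strict subset models. In general, we leave open the range between $\Delta^{-3}$ and $\Delta^{-2}$. We also do not know whether soft keys lower the threshold in subset models, or how much noise can be tolerated when the weights are bounded. Finally, we assumed that the model is known and correct. The error bound of Lemma~\ref{lem:lp} holds for each observation separately, and it may be a useful starting point for models that have been learned.

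\appendix
\section{Proofs}

Given $J$, a \emph{configuration} is a vector $x\in\Omega=\prod_iC_i$. An \emph{error} of $x$ is an identifier $i$ with $x_i\ne J[i]$. The posterior is proportional to a weight $W(x)$. This weight is the product of the numbers $f_i(x_i)$ and of one factor for each potential violation, and every factor depends on a clique of $G_J$. Write $x\langle U,x'\rangle$ for the configuration that equals $x'$ on $U$ and $x$ elsewhere. If $x$ and $x'$ agree on $\partial U$, then, factor by factor,
\begin{equation}\label{eq:swap}
W(x)\,W(x')=W(x\langle U,x'\rangle)\,W(x'\langle U,x\rangle).
\end{equation}
We also use the fact that, for every nonnegative function $F$,
\begin{equation}\label{eq:bayes}
\E_J\sum_x\pi_J(x)F(x,J)=\E_{(I,J)}F(I,J).
\end{equation}
On the right-hand side we may condition on $I$. The graph $G^I\supseteq G_J$ is then fixed, and the errors of $I$ occur independently, each with probability at most $p$.

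\subsection{Proof of Theorem~\ref{thm:sample} and Corollary~\ref{cor:pqa}}

We refer to the two choices of $\rho$ as the \emph{general case} and the \emph{strict case}. We first estimate the marginal of a single identifier $v$.

\subparagraph*{Exploration}
For an edge $(a,u)$ of $G_J$ and $t\in C_a$, define a set $T_{a,u}(t)\subseteq C_u$. In the general case it is $C_u\setminus\{J[u]\}$. In the strict case it consists of the candidates of $u$ that \emph{conflict} with the value $t$ at $a$, that is, form a violation with it.

The following procedure asks questions about two configurations $x$ and $x'$. It asks for $x_v$ and $x'_v$, and sets $K=\{v\}$. While $|K|\le2h$, it takes the lexicographically first untested edge $(a,u)$ with $a\in K$ and $u\notin K$, and tests it by asking both
\[\text{``is }x_u\in T_{a,u}(x'_a)\text{?''}\qquad\text{and}\qquad\text{``is }x'_u\in T_{a,u}(x_a)\text{?''}\]
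If either answer is positive, it asks for $x_u$ and $x'_u$ and adds $u$ to $K$. If the first answer is positive, we say that $u$ is \emph{triggered by $x$}; if the second is, by $x'$. The run is \emph{open} if it reaches $|K|=2h+1$. It is \emph{closed} if it runs out of edges earlier.

Consider the decision tree of this procedure. Each question concerns just one of the two configurations. So the pairs that reach a node form a rectangle $A\times A'$, and the children of the node partition either $A$ or $A'$. We discard empty rectangles. The \emph{events} $A$ and $A'$ are product sets, so their equality is easy to test. A run makes at most $2h\Delta$ tests, of which at most $2h$ are positive. Hence the tree has size $(q\Delta)^{O(h)}$. At a leaf, let $\sigma$ and $\sigma'$ be the values of $x$ and $x'$ on $K$. The procedure is symmetric, so every leaf $(A,A')$ has a \emph{mirror} leaf $(A',A)$.

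\subparagraph*{Closed leaves}
At a closed leaf, $A$ states that $x_K=\sigma$ and that $x_u\notin T_{a,u}(\sigma'_a)$ for all edges $(a,u)$ leaving $K$. We claim that we can compute numbers $\omega,\omega'\ge0$ such that
\begin{equation}\label{eq:closed}
\pi_J(A)=z\omega\quad\text{and}\quad\pi_J(A')=z\omega'\qquad\text{for some }z\ge0 .
\end{equation}
In the general case both events fix $\partial K$ to its observed values. We take $\omega$ and $\omega'$ to be the products of all factors that meet $K$, evaluated at $\sigma$ and at $\sigma'$. In the strict case we take the products of the factors that lie inside $K$. Then $z$ is the normalized total weight of the assignments outside $K$ that conflict with neither $\sigma$ nor $\sigma'$.

\subparagraph*{Open leaves}
At an open leaf $(A,A')$, let $s$ be the number of errors of $\sigma$ in $K\setminus\{v\}$. Let $j$ be the number of identifiers in $K\setminus\{v\}$ that were not triggered by $x$. We \emph{charge} the event $A$
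\begin{itemize}
\item in the general case, if $s\ge h$;
\item in the strict case, if two values of $\sigma$ conflict or $\Delta^jp^s\le(\Delta p)^h$.
\end{itemize}
Let $\C$ be the set of events that are charged at some leaf.

Every open leaf $(A,A')$ has $A\in\C$ or $A'\in\C$. To see this, let $s'$ and $j'$ be the numbers of the mirror leaf. In the general case each added identifier is an error of $\sigma$ or of $\sigma'$, so $s+s'\ge2h$. In the strict case, suppose that neither $\sigma$ nor $\sigma'$ contains a conflict. Then $\sigma_u\ne\sigma'_u$ for each added $u$, so again $s+s'\ge2h$. Moreover $j+j'\le2h$. Therefore $\Delta^jp^s\cdot\Delta^{j'}p^{s'}\le(\Delta p)^{2h}$.

\subparagraph*{The linear program}
There is a variable $m(A)\ge0$ for each distinct event in the tree, and a variable $z\ge0$ for each closed leaf. We require that
\begin{itemize}
\item $m(\Omega)=1$;
\item whenever a node partitions an event, the values of the parts sum to that of the event;
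\item $m(A)=z\omega$ and $m(A')=z\omega'$ at each closed leaf.
\end{itemize}
The program minimizes $\delta(m)=\sum_{A\in\C}m(A)$. By~\eqref{eq:closed}, the posterior $\pi_J$ is feasible. The values that a feasible $m$ gives to the events $\{x_v=t\}$ form a distribution $m_v$.

\begin{lemma}\label{lem:lp}
Any two feasible solutions satisfy $\tv(m_v,m'_v)\le\delta(m)+\delta(m')$. In particular, if $m$ is optimal, then $m_v$ is within $2\delta(\pi_J)$ of the posterior marginal of $v$.
\end{lemma}
\begin{proof}
Give the node $(A,A')$ the mass $m(A)m'(A')$. The mass of an inner node is the sum of the masses of its children. Hence, for $B\subseteq C_v$,
\[
m_v(B)-m'_v(B)=\sum_{\text{leaves }(A,A')}m(A)\,m'(A')\,\big(\mathbf 1[\sigma_v\in B]-\mathbf 1[\sigma'_v\in B]\big).
\]
At a closed leaf, $m(A)m'(A')=zz'\omega\omega'=m(A')m'(A)$. So its term is the negative of that of its mirror, and the closed leaves contribute zero.

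Fix $A\in\C$ and $x\in A$. Restrict the tree to the answers that $x$ gives. Only second events are partitioned in the restricted tree, so the numbers $m'(A')$ at its leaves sum to $1$. These leaves include all those whose first event is $A$. Thus the leaves whose first event is in $\C$ have total mass at most $\delta(m)$. Likewise, those whose second event is in $\C$ have total mass at most $\delta(m')$. Together they include all open leaves.
\end{proof}

\begin{lemma}\label{lem:charge}
$\E_J\,\delta(\pi_J)\le q\rho^h$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bayes}, it suffices to fix $I$ and bound the expected number of events of $\C$ that contain $I$.

In the general case, a test of $(a,u)$ is positive exactly when $u$ is in the final set $K$. So $K$ determines the tests that were made, and $I$ lies in at most one charged event for each $K$. The set $K$ is connected in $G^I$, which leaves at most $(e\Delta)^{2h}$ choices. The probability that $K\setminus\{v\}$ contains at least $h$ errors is at most $\binom{2h}{h}p^h\le(4p)^h$. The product of these bounds is $\rho^h$.

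In the strict case, $I$ has no conflicts. So we count the open leaves with $I\in A$ and $\Delta^jp^s\le(\Delta p)^h$. Rank the members of $K$ in their order of insertion. The \emph{script} of the leaf has three parts:
\begin{enumerate}
\item the set of $j$ pairs (rank of $a$, index of $u$ among the neighbors of $a$ in $G^I$), one for each edge $(a,u)$ that added an identifier not triggered by $I$;
\item for each rank, the index of $\sigma'_u$ in $C_u$, where $u$ has that rank;
\item the set of the ranks of the $s$ errors.
\end{enumerate}
The run can be replayed from $I$, $J$ and the script. The next identifier comes from the first edge $(a,u)$ of $G^I$ leaving $K$ that either is listed in the script or has $I[u]$ in conflict with $\sigma'_a$. In particular, different leaves have different scripts.

The replay chooses $u$ before it inspects $J[u]$. So, for a fixed script, the $s$ designated identifiers are all errors with probability at most $p^s\le(\Delta p)^h\Delta^{-j}$. Summing over the scripts gives at most
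\[
q^{2h+1}\,2^{2h}\,(\Delta p)^h\sum_j\binom{2h\Delta}{j}\Delta^{-j}\;\le\;q\,(4e^2q^2\Delta p)^h .\qedhere
\]
\end{proof}

\subparagraph*{Sampling}
For $v=1,\dots,n$, substitute the values already chosen for $1,\dots,v-1$ into the factors, and delete these identifiers from the graph. Solve the program for $v$ in the remaining instance, and draw $x_v$ from $m_v$. If the program is infeasible, choose any candidate.

Suppose that the earlier values are those of the true intention $I$. The remaining instance describes the posterior conditioned on them, and Lemma~\ref{lem:lp} applies to it. Equation~\eqref{eq:bayes} also holds when these values are regarded as part of the observation. The counting in Lemma~\ref{lem:charge} is valid for the subgraph of $G^I$ induced by $\{v,\dots,n\}$. So step $v$ has expected error at most $2q\rho^h$. By coupling the output with $I$ one step at a time, we get $\E_J\tv(\hat\pi_J,\pi_J)\le2nq\rho^h\le\eps/2$. The remaining $\eps/2$ allows us to simulate rational probabilities with fair coins. Each program has size $(q\Delta)^{O(h)}$ and coefficients of polynomial length. This proves Theorem~\ref{thm:sample}.

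For Corollary~\ref{cor:pqa}, note that $(q\Delta)^h\le q\Delta\,(4nq/\eps)^{\log(q\Delta)/\log(1/\rho)}$, which is polynomial in both cases. Run the sampler with accuracy $\eps^2/4$. By Markov's inequality, $\tv(\hat\pi_J,\pi_J)\le\eps/2$ with probability at least $1-\eps/2$. Evaluating $Q$ on $O(\eps^{-2}\log(2/\eps))$ samples estimates the confidence under $\hat\pi_J$ within $\eps/2$, with probability at least $1-\eps/2$.\qed

\subsection{Proof of Theorem~\ref{thm:clean}}

Let $L=\lceil\log_2(4n/\eps)\rceil$. A \emph{witness} is a pair $(U,g)$, where $U$ is connected in $G_J$, $|U|\ge L$, and $g$ is a configuration with at least $|U|/3$ errors in $U$. In Part~2 we add a requirement: if $a\in U$ is an error of $g$, then every neighbor of $a$ that is present in $g$ belongs to $U$. A configuration $x$ is \emph{bad} if, for some witness $(U,g)$, we have $W(g)\ge W(x)$ and $g$ equals $x$ outside $U$.

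\begin{lemma}\label{lem:bad}
$\E_J\,\pi_J(x\text{ is bad})\le\eps/2$.
\end{lemma}
\begin{proof}
A witness $(U,g)$ makes at most $q^{|U|}$ configurations bad, and each has probability at most $\pi_J(g)$. By~\eqref{eq:bayes}, the quantity in question is at most $\sum_{u\ge L}q^uN_u$. Here $N_u$ is the expected number of sets $U$ of size $u$ for which $(U,I)$ is a witness. It suffices to show that $q^uN_u\le n2^{-u}$. In Part~1 this follows from $N_u\le n(e\Delta)^u2^up^{u/3}$.

In Part~2 we have $q=2$. Identifiers absent from $J$ are isolated in $G_J$. So each member of $U$ is either an error of $I$ or present in $I$, and no two members of the second kind are adjacent. Traverse $U$ in breadth-first order from one of its $s\ge u/3$ errors. Identifiers present in $I$ are discovered only from errors. By the additional requirement, an error $a$ discovers \emph{all} new identifiers whose tuple in $I$ conflicts with $J[a]$. So the traversal can be replayed from its root and from $s-1$ pairs (rank of the parent, index of the neighbor in $G^I$) that locate the other errors. As in Lemma~\ref{lem:charge}, a fixed description finds $s$ errors with probability at most $p^s$. Since $\Delta p\le1$,
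\[
N_u\le n\sum_{s\ge u/3}\binom{u\Delta}{s-1}p^s\le n\sum_{s\ge u/3}\frac{u^{s-1}}{(s-1)!}(\Delta p)^s\le n\,e^u(\Delta p)^{u/3}\le n4^{-u}.\qedhere
\]
\end{proof}

In both parts, Theorem~\ref{thm:sample} applies with $\rho\le1/2$. Draw $x$ with accuracy $\eps/2$. With probability at least $1-\eps$, we have $W(x)>0$ and $x$ is not bad. Assume that this is so.

Let $\Omega_i$ be the set of configurations that agree with $x$ on $\{i+1,\dots,n\}$. Set $z^0=x$. Let $z^i$ be a heaviest member of $\Omega_i$ among those obtained from $z^{i-1}$ by reassigning a connected set of fewer than $L$ identifiers that contains $i$. There are $(q\Delta)^{O(L)}$ possibilities, which is polynomial. We show by induction that $z^i$ maximizes $W$ over $\Omega_i$. Then $z^n$ is an MLI.

Write $z=z^{i-1}$, and let $z'$ maximize $W$ over $\Omega_i$. Both have positive weight. If $z'_i=x_i$, then $z$ is already optimal. Otherwise, consider the identifiers on which $x$, $z$ and $z'$ do not all agree, and let $U$ be the connected component of $i$ among them. The three configurations agree on $\partial U$. Since $z'\langle U,z\rangle\in\Omega_{i-1}$, its weight is at most $W(z)$. So~\eqref{eq:swap} gives $W(z\langle U,z'\rangle)\ge W(z')$. It remains to show that $|U|<L$.

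Since $z\langle U,x\rangle\in\Omega_{i-1}$, equation~\eqref{eq:swap} gives $W(x\langle U,z\rangle)\ge W(x)$. Similarly, $W(x\langle U,z'\rangle)\ge W(x)$. Every member of $U$ is an error of at least one of $x$, $x\langle U,z\rangle$ and $x\langle U,z'\rangle$. Let $g$ be one of these three that has at least $|U|/3$ errors in $U$.

In Part~2, let $a\in U$ be an error of $g$, and let $b$ be a neighbor of $a$ that is present in $g$. One of $x$, $z$ and $z'$ contains $a$, and hence omits $b$. Another contains $b$. So $b\in U$, and the additional requirement holds. In both parts, $|U|\ge L$ would make $x$ bad.\qed

\subsection{Tools for the Lower Bounds}

\subparagraph*{Planting}
Let $P=\prod_iP_i$ be a product distribution, and fix a state $\alpha_i$ for each coordinate. To \emph{plant} a random set $A$ is to draw from $P$, independently of $A$, and to overwrite each coordinate $i\in A$ with $\alpha_i$. The result $P^A$ has density $\E_A\prod_{i\in A}\mathbf 1[\text{state }i\text{ is }\alpha_i]/P_i(\alpha_i)$ with respect to $P$. Computing the second moment of this density and applying the Cauchy--Schwarz inequality gives
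\begin{equation}\label{eq:plant}
4\,\tv(P^A,P)^2\;\le\;\E_{A,A'}\prod_{i\in A\cap A'}\frac1{P_i(\alpha_i)}\;-\;1,
\end{equation}
where $A'$ is an independent copy of $A$.

\subparagraph*{Networks}
A \emph{network} is a loopless multigraph with one additional dangling edge $o$, attached to the \emph{output node}. Every node has degree at most $16$ and has a set of allowed assignments of bits to its edges. A \emph{solution} assigns a bit to every edge and is allowed at every node. Its \emph{view} on a set $T$ of nodes is its restriction to the edges incident to $T$. A random set $T$ is \emph{$\xi$-sparse} if $\prob(S\subseteq T)\le\xi^{|S|}$ for all $S$.

\begin{lemma}\label{lem:private}
There is a rational constant $\xi_0>0$ with the following property. From a network $\N_0$ we can construct in polynomial time a network $\N$, with a map from the solutions of $\N$ onto those of $\N_0$ that preserves the bit $o$, such that:
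\begin{enumerate}
\item Every solution $z$ of $\N_0$ has the same number of preimages, called \emph{lifts}, and a uniform lift can be sampled efficiently.
\item If $T$ is a $\xi_0$-sparse set of nodes of $\N$, then with probability at least $0.99$ over $T$, the view on $T$ of a uniform lift of $z$ has the same distribution for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe one round, which turns $\N_{j-1}$ into $\N_j$. Replace each ordinary edge by three edges, its \emph{shares}, whose exclusive-or represents its bit. The edge $o$ is its own single share. A node $u$ now imposes a condition on at most $48$ shares. By Barrington's theorem~\cite{barrington}, every Boolean condition can be written as $g_1g_2\cdots g_m=1$ in the group $S_5$, where each $g_l$ is a function of one input bit. By padding, we may assume that every share is read and that $m\ge3$ is an absolute constant.

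Replace $u$ by a ring of $m$ nodes. Consecutive nodes are joined by seven edges, which must encode an element $r_l\in S_5$. Node $l$ reads its share and requires $r_{l+1}=r_lg_l$, where $r_{m+1}=r_1$. A share enters the ring at its first reader, and is copied along a path of additional edges through its other readers. All degrees are at most $7+7+2$. An assignment to the shares has $120$ extensions to the ring if it satisfies the condition, and none otherwise. Thus all solutions have equally many lifts. A uniform lift consists of independent uniform sharings and an independent uniform $r_1$ for each ring.

Given a set $T_j$ of nodes of $\N_j$, let $T_{j-1}$ consist of the nodes whose rings contain at least two members of $T_j$. Suppose that $T_j$ avoids the ring of the output node. We claim that the distribution of the view on $T_j$ depends only on the view of the original solution on $T_{j-1}$. The latter view determines the distribution of the shares and rings at $T_{j-1}$. Any other ring shows at most one share and one element $r_l$, together with functions of these two. The element $r_l$ is uniform and independent of the shares and of the other rings. An edge with no endpoint in $T_{j-1}$ therefore shows at most two of its three shares, and these are uniform and independent. This proves the claim.

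Apply $H=\lceil\log_2\log_2(400|\N_0|)\rceil$ rounds, where $|\N_0|$ is the number of nodes. The result $\N=\N_H$ has $m^H|\N_0|$ nodes. Let $T_H=T$ and $\xi_0=1/(400m^2)$. If $T_j$ is $\xi$-sparse, then $T_{j-1}$ is $m^2\xi^2$-sparse by the union bound. Hence $T_{H-i}$ is $(400^{-2^i}/m^2)$-sparse. The probability that $T_0\ne\emptyset$, or that some $T_j$ meets the ring of the output node, is at most
\[|\N_0|\,400^{-2^H}+\sum_{i\ge0}400^{-2^i}<0.01 .\]
If neither happens, the claim applies in every round, and the view on $T$ does not depend on $z$.
\end{proof}

Call a randomized function of a solution of $\N$ \emph{private} if it can be generated as follows. A random seed, independent of the solution, determines a $\xi_0$-sparse set $T$. The output is determined by the seed and the view on $T$. By Lemma~\ref{lem:private}, the outputs on uniform lifts of any two solutions of $\N_0$ are within distance $0.01$. We do not need this generation to be efficient.

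\subparagraph*{The reduction}
Given a Boolean formula $\psi$, let $\N_0$ be the network of a circuit that requires $\neg o\vee\psi$, with equality nodes for fan-out. We can easily find a solution $z_0$ with $o=0$. A solution with $o=1$ exists if and only if $\psi$ is satisfiable. Let $\N$ be given by Lemma~\ref{lem:private}.

\begin{lemma}\label{lem:reduce}
Fix a rational $p\in(0,1/2]$ and a class of models. Suppose that from $\psi$ we can construct in polynomial time a model of the class as follows. It has $n$ identifiers with two values each, all of its nonzero channel probabilities are in $\{p,1-p,1\}$, and:
\begin{enumerate}
\item Every solution of $\N$ is represented by the same number of databases, its \emph{encodings}, and a uniform encoding can be sampled efficiently. An encoding satisfies $Q_0$ exactly when $o=1$.
\item $\D(I)\propto\lambda^{E(I)}$ on the support of $\D$, where $0<\lambda\le(p/2)^n/100$. The encodings are in the support and have $E=1-o$. All other databases in the support have $E\ge2$.
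\item There is a private function whose output, on every solution, is within distance $0.01$ of the realization of a uniform encoding of that solution.
\end{enumerate}
If cleaning or answering $Q_0$ is tractable for the class, even just for $\eps=1/4$, then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}
\begin{proof}
Let $\nu_z$ be the distribution of the realization of a uniform encoding of a uniform lift of $z$. Any two of the distributions $\nu_z$ are within distance $0.03$. The databases that do not minimize $E$ have total probability at most $2^n\lambda\le0.01$. So the true distribution of $J$ is within $0.01$ of a mixture of the $\nu_z$, and hence within $0.04$ of $\nu_{z_0}$. The reduction draws $J$ from $\nu_{z_0}$ and runs the assumed algorithm.

If $\psi$ is satisfiable, then $Q_0$ has prior probability at least $0.99$. By Markov's inequality, its confidence is at least $0.9$ with probability at least $0.9$ over the true $J$. If $\psi$ is unsatisfiable, the confidence is at most $0.1$ with probability at least $0.9$. Comparing the estimate with $1/2$ thus decides satisfiability with probability at least $0.75-0.1-0.04>0.6$.

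For cleaning, suppose that $\psi$ is satisfiable. With probability at least $0.99$ the true intention has $E=0$. Its unnormalized posterior weight is then at least $p^n>\lambda$, so every MLI has $E=0$. We accept if the returned database is an encoding with $E=0$. This happens with probability at least $0.7$, and never when $\psi$ is unsatisfiable. In both cases $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subparagraph*{Exact covers}
Orient the ordinary edges of $\N$ arbitrarily. The \emph{elements} are the nodes and the ordinary edges. For each node $u$ and each assignment $\sigma$ allowed at $u$, there is a \emph{set} $S=(u,\sigma)$. It contains $u$, the outgoing edges on which $\sigma$ is $1$, and the incoming edges on which $\sigma$ is $0$. Solutions of $\N$ correspond bijectively to exact covers of the elements.

We write $y_S=1$ and call $S$ \emph{on} if $S$ is in the cover. Otherwise $y_S=0$ and $S$ is \emph{off}. The view on $\{u\}$ determines $y_S$. A set is \emph{tagged} if it belongs to the output node and has $\sigma_o=1$. Let $r=2^{17}$. Every set has at most $17$ elements, and every element lies in at most $r$ sets.

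\subsection{Proof of Theorem~\ref{thm:hard}}

Let $M=\lfloor\Delta/r^2\rfloor$. If $C$ is large enough, then $M\ge1$ and $(r/\xi_0)^2/M\le p/2$. Lowering the noise keeps a model in the class, so we may assume that $p=(r/\xi_0)^2/M\le1/2$.

Color the ordinary edges of $\N$ properly with $31$ colors, and give all nodes one further color. The schema has an attribute for each color, and the attributes $\mathsf{id}$ and $\mathsf{tag}$. Each color attribute is a hard key. For every set $S$ we create $M$ identifiers, its \emph{copies}, each with one possible tuple. In each color attribute, the tuple holds the element of $S$ of that color, or a fresh constant if there is none. Its $\mathsf{id}$ is fresh, and its $\mathsf{tag}$ is $1$ if $S$ is tagged and $0$ otherwise. Two tuples conflict exactly when their sets intersect, so the degree is at most $17rM\le\Delta$. The channel inserts each absent tuple with probability $p$.

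Let $\lambda=(p/2)^n/100$. Set $\K[i](\bot)=1$, and give the tuple $t$ of a copy of $S$ the weight $\lambda^{-2|S|-t.\mathsf{tag}}$. On consistent databases we then have $\D(I)\propto\lambda^{E(I)}$, where
\[E(I)=2\cdot(\text{number of uncovered elements})+1-(\text{number of tagged tuples}).\]
A consistent database has at most one tagged tuple. An encoding chooses one copy of each set of an exact cover, and every exact cover has $|\N|$ sets. So the first two conditions of Lemma~\ref{lem:reduce} hold.

If $S$ is off, its copies are observed independently with probability $p$. If $S$ is on, one uniformly chosen copy is planted in addition. By~\eqref{eq:plant}, the two distributions are within distance $1/\sqrt{Mp}=\xi_0/r$. Let the seed consist of independent optimal couplings of the two distributions, one for each set. Put a node in $T$ if the coupling fails for one of its sets. Then $T$ is $\xi_0$-sparse, and the observation is determined by the seed and the view on $T$. This gives the third condition.

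To obtain an update model, replace each $\bot$ by a tuple of fresh constants.\qed

\subsection{Proof of Theorem~\ref{thm:soft}}

Fix a rational $\beta\in(0,1/2]$ with $4r^2\sqrt\beta\le\xi_0$. The construction has a parameter $d$, and its degree will be at most $c_1d$ for an absolute constant $c_1$. Let $d=\lfloor\Delta/c_1\rfloor$. If $C$ is large enough, then $d\ge2$ and $4/(\beta d)^2\le p/2$. So we may assume that $p=4/(\beta d)^2\le1/2$, that is, $\beta=2/(d\sqrt p)$.

Let $M=d^k$ be the least power of $d$ above $c_2|\N|^2$, where $c_2$ is sufficiently large in terms of $\Delta$. Let $\ell=2\lceil\log_2M\rceil+3$, which is odd.

\subparagraph*{Wires and ports}
An \emph{address} is a member of $[d]^k$. A \emph{wire} is a graph with layers $0,\dots,\ell$, each of which is a copy of the set of addresses. The vertex $(a_1,\dots,a_k)$ of one layer is joined to the $d$ vertices $(a_2,\dots,a_k,b)$ of the next. We create a wire for each pair $(S,c)$ of a set $S$ and an element $c\in S$. The wires of the same element share their last layer, and wires are otherwise disjoint. For each set $S$ and address $a$ there is a \emph{port} $(S,a)$. It is attached to the vertex $a$ in layer $0$ of every wire of $S$.

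Every edge and every port carries a bit. For a vertex $v$, let
\[s_v=(\text{sum of the bits of the edges at }v)-(\text{bit of the port attached to }v\text{, if any}).\]
For every element $c$ we require that
\begin{equation}\label{eq:cover}
\sum_{v\text{ in the wires of }c}(-1)^{\mathrm{layer}(v)}s_v=-1 .
\end{equation}
The edges cancel in this sum. So~\eqref{eq:cover} says that, among all ports of the sets that contain $c$, exactly one has the bit $1$.

\subparagraph*{Equations}
We express these requirements by sparse linear equations over bits. For each $v$, one equation states that $s_v+1$ is the number written in binary by $\lceil\log_2(rd+2)\rceil$ auxiliary bits. A Boolean circuit of polynomial size reads only these bits and checks~\eqref{eq:cover}. We build it from NAND gates and copies, with fan-out at most two. A copy is an equality. The gate $z=\mathrm{NAND}(x,x')$ is the equation $x+x'=2(1-z)+t$ with a fresh bit $t$. The output is equated to $1$.

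Every bit occurs in $O(1)$ equations, and every equation has $O(d)$ variables. So each bit shares an equation with at most $c_1d$ others. The \emph{encodings} are the solutions of the equations. An encoding consists of an exact cover, one port for each set that is on, and arbitrary edge bits. Its auxiliary bits are determined by the numbers $s_v$.

\subparagraph*{The model}
There is an identifier for each of the $n$ bits, with one tuple for each of the two values. The tuple for the value $1$ of a port of a tagged set has $\mathsf{tag}=1$, and all other tuples have $\mathsf{tag}=0$. The channel turns the value $0$ of an edge or a port into $1$ with probability $p$, and changes nothing else. Define
\[E=2\sum_{\text{equations}}(\text{left side}-\text{right side})^2+\sum_{\substack{\text{ports of untagged sets}\\\text{of the output node}}}(\text{bit of the port}).\]
Let $\lambda$ be the largest power of $1/4$ that is at most $(p/2)^n/100$.

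We realize $\lambda^E$ by soft keys. Write $E$ as a multilinear polynomial of degree two. Its quadratic coefficients are integers bounded in terms of $\Delta$. Rewrite each negative monomial $-xx'$ as $x(1-x')-x$. Then $E$ is an affine function plus the number of edges with both ends chosen in a multigraph on the $2n$ tuples. The degree of this multigraph is bounded in terms of $\Delta$, so we can color its edges properly with a number of colors that depends only on $\Delta$.

Create an attribute for each color, and an attribute $\mathsf{id}$. The two ends of an edge get a common constant, used nowhere else, in the attribute of its color. All other entries of these attributes are fresh. Each color attribute is a soft key with $e^{-w}=\sqrt\lambda$. An edge with both ends chosen yields two ordered violations, and hence the factor $\lambda$. The affine part is absorbed into $\K$. We obtain an update $(p,\Delta,2)$-model that satisfies the first two conditions of Lemma~\ref{lem:reduce}. It remains to prove the third.

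\subparagraph*{Hidden paths}
In the realization of a uniform encoding, the edges are independent. An edge is \emph{genuine} (intended $1$, observed $1$) with probability $1/2$. It is \emph{spurious} (intended $0$, observed $1$) with probability $p/2$. Otherwise both of its bits are $0$. Let $P$ denote this product distribution of edge states.

\begin{lemma}\label{lem:path}
Let $\ell'\in\{\ell-2,\ell\}$, and fix two vertices of a wire that are $\ell'$ layers apart. Choose a uniform path of length $\ell'$ between them. Plant it by making its odd-numbered edges genuine and its even-numbered edges spurious. The result is within distance $2\sqrt\beta$ of $P$.
\end{lemma}
\begin{proof}
A path is a string over $[d]$ with positions $1-k,\dots,\ell'$. The first $k$ and the last $k$ positions are fixed by the endpoints. The other positions are \emph{free}, and they are uniform and independent. Edge $j$ is given by the positions $j-k,\dots,j$.

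We apply~\eqref{eq:plant} to two independent paths. A shared odd edge contributes the factor $2$, and a shared even edge contributes $2/p$. Split the shared edges into maximal runs of consecutive edges. A run from edge $i$ to edge $j$ requires the strings to agree on the positions $i-k,\dots,j$. If $j<\ell'$, they disagree at position $j+1$. If $i>1$, they disagree at position $i-k-1$. Hence different runs use disjoint positions, and the probabilities of their agreements multiply. For a run of $t$ edges, the probability of agreement times the factor is bounded as follows.
\begin{itemize}
\item A proper initial or final run uses $t$ free positions. It has at most $t/2$ even edges, since $\ell'$ is odd. It contributes at most $d^{-t}2^tp^{-t/2}=\beta^t$.
\item An interior run uses $t+k$ free positions and has at most $(t+1)/2$ even edges. It contributes at most $\beta^t/(M\sqrt p)$.
\item The entire path uses $\ell'-k$ free positions. It contributes at most $M\beta^{\ell'}\le1/M$.
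\end{itemize}
At most one interior run starts at each edge, and $\sum_{t\ge1}\beta^t\le1$. So the expectation in~\eqref{eq:plant} is at most
\[(1-\beta)^{-2}\Big(1+\frac1{M\sqrt p}\Big)^{\ell}+\frac1M .\]
Since $(1-\beta)^{-2}\le1+6\beta$, this is at most $1+7\beta$ when $c_2$ is large.
\end{proof}

\subparagraph*{A nearby distribution}
Fix an exact cover $y$. In a uniform encoding, each set $S$ that is on has its port at a uniform address $a_S$. We modify the joint distribution of intended and observed bits. Choose a uniform address $a_S$ also for each set that is off, and a uniform address $b_c$ for each element. For each set $S$ that is off:
\begin{itemize}
\item make the port $(S,a_S)$ spurious;
\item in each wire $(S,c)$, make spurious a uniform edge at the vertex $a_S$ of layer $0$, and a uniform edge at the vertex $b_c$ of layer $\ell$.
\end{itemize}
The auxiliary bits are computed from the resulting intended bits.

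This modification consists of independent plantings on disjoint groups of coordinates. There is one for each set that is off (a port and first edges), and one for each element (last edges). Each planting overwrites at most $r$ coordinates, with states of probability at least $p/2$. Two copies of it intersect only if their addresses coincide. By~\eqref{eq:plant}, it changes the distribution by at most $\sqrt{(2/p)^r/M}$. There are $O(|\N|)$ plantings, so the total change is at most $0.01$ when $c_2$ is large. We finish by showing that the modified observation is a private function of $y$.

\subparagraph*{The seed}
The seed contains all addresses $a_S$ and $b_c$, and the noise of the ports. Independently for each wire $(S,c)$, it contains edge states $X\sim P$ and a uniform path $\gamma$ of length $\ell$ from $a_S$ to $b_c$. Define two arrays of states:
\begin{itemize}
\item $X^{\on}$ is $X$ with the odd edges of $\gamma$ made genuine and the even edges made spurious;
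\item $X^{\off}$ is $X$ with the odd edges of $\gamma$ made spurious and the even edges made genuine.
\end{itemize}
Condition on the addresses. By Lemma~\ref{lem:path}, $X^{\on}$ is within $2\sqrt\beta$ of $P$. The first and last edges of $\gamma$ are uniform and independent, as they are determined by the distinct free positions $1$ and $\ell-k$. Given these two edges, Lemma~\ref{lem:path} applies to the rest of $\gamma$ with $\ell'=\ell-2$. So, given these edges, $X^{\off}$ is within $2\sqrt\beta$ of $P$ with just these two edges made spurious.

Using optimal couplings, we can therefore add to the seed two arrays $Y^{\on}$ and $Y^{\off}$ for each wire. Given the addresses, they have exactly the modified distributions of a wire whose set is on and off, respectively. Each differs from the corresponding array $X^{\on}$ or $X^{\off}$ with probability at most $2\sqrt\beta$. Selecting $Y^{\on}$ or $Y^{\off}$ in each wire according to $y_S$ generates the modified distribution.

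Call a wire \emph{faulty} if $Y^{\on}\ne X^{\on}$ or $Y^{\off}\ne X^{\off}$. Put a node in $T$ if one of its sets has a faulty wire. Given the addresses, the wires are faulty independently, each with probability at most $4\sqrt\beta$. The sets of a node have at most $r^2$ wires in total, so $T$ is $\xi_0$-sparse.

\subparagraph*{Reconstructing the observation}
The observation is determined by the observed ports, the observed edges and the numbers $s_v$. We compute all of these from the seed and the view on $T$.

The port $(S,a_S)$ is observed as $1$ whether $S$ is on or off. Every other port is intended to be $0$ and shows only its noise. For a faulty wire $(S,c)$ the view gives $y_S$, and with it the states of all edges of the wire and the intended bits of its ports.

Now consider a wire $(S,c)$ that is not faulty. The states outside $\gamma$ do not depend on $y_S$, and all edges of $\gamma$ are observed as $1$. At an inner vertex of $\gamma$, exactly one of the two path edges is genuine, whatever $y_S$ is. At the first vertex, the first edge and the port both have the intended bit $y_S$, and they cancel in $s_v$. At the last vertex $b_c$, the path contributes $y_S$ to $s_v$. Since $y$ is an exact cover, the total contribution of these paths at $b_c$ is
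\[\sum_{S:\ (S,c)\text{ not faulty}}y_S\;=\;1-\sum_{S:\ (S,c)\text{ faulty}}y_S ,\]
which the view determines. So the modified observation is private, and Lemma~\ref{lem:reduce} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:q}}

We may assume that $p$ is rational. Fix an integer $m>(12/p)^{4/p}$, and let $q=m+4$. We reduce from $3$-colorability of connected graphs of maximum degree four, which is NP-complete~\cite{gjs}.

There is an identifier for each of the $n$ vertices. Its tuple holds the name of the vertex, the names of its neighbors, and a value. The intended value is one of three \emph{colors}, each of weight $1/6$, or one of $m$ \emph{labels}, each of weight $1/m$. A hard binary constraint states that adjacent vertices have either two labels or two different colors. With probability $p/2$ the channel replaces the value by a blank. With probability $p/2$ it replaces the value by a uniform label. Otherwise it keeps the value.

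As the graph is connected, a consistent intention is either a labeling or a proper coloring. The labelings have total weight $1$, and the colorings have total weight at most $2^{-n}$. So the realization of a uniform labeling, which we can sample, is within $2^{-n}$ of the distribution of $J$. With probability $1-o(1)$ it has $b\ge pn/4$ blanks.

For such an observation, every labeling has posterior weight at most $m^{-n}(p/2)^b$. Every proper coloring has weight $6^{-n}(p/2)^b\big(p/(2m)\big)^{n-b}$. The ratio of the latter to the former is at least $(p/12)^nm^b>1$. Hence, if the graph is $3$-colorable, then every MLI is a proper coloring, and a cleaning algorithm finds one with probability at least $3/4-o(1)$.\qed

\end{document}
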